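# Optimal Budgets for Learning Belief Net Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

In budgeted distribution learning, a learner knows the structure of a belief network, starts with no data, and pays for each variable of each instance that it reads. Li, Póczos, Szepesvári and Greiner found optimal non-sequential allocations for independent variables and for a two-node network, and treated general networks with heuristics. We determine the budget needed to reach a small worst-case KL error $\varepsilon$ for *every* structure, all alphabet sizes and all costs. It is $\Theta(\Phi/\varepsilon)$, with universal constants, where $\Phi$ is computed by a parametric minimum cut. A non-sequential "staircase" allocation attains this budget. Sequential policies improve on it by at most a constant factor, which is at most 4 in the limit of large budgets. The lower bound extends to learners that ask arbitrary yes/no questions about instances, and so gives the total communication needed to learn any belief network. We then turn to binary networks with unit costs and a given Beta prior. We show that a staircase approximates the Bayes-optimal sequential policy at every budget, within a factor that does not depend on the number of variables, and that the exponential form of this factor is unavoidable.

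## 1. Introduction

Suppose a clinic has agreed on the graph of a belief network and holds a grant with which to fill in its conditional probability tables. Each test on each patient has a price. The clinic could run every test on a few patients, or a few tests on many. It could also let each result decide what to order next. How large must the grant be, and how should it be spent?

Li et al. (2010) formalized this task as *budgeted distribution learning* (BDL). For uniform costs, they showed that a greedy allocation is optimal when the variables are independent. They also showed that round-robin, which buys complete instances, is the optimal allocation for a two-node network with BDe priors. Their examples show that round-robin can fail and that sequential policies can beat all allocations. They left the approximation of the optimal solution as an open problem.

General networks raise two difficulties. One purchase can serve many tables, so the tables cannot be budgeted separately. Also, the variables that were bought carry information about those that were not, and a sequential policy can try to exploit this.

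Section 2 sets up the model. Section 3 solves the problem for worst-case parameters. It gives an efficient allocation algorithm and shows that no sequential policy beats it by more than a universal constant. Section 4 treats given Beta priors and identifies the quantity that governs the value of sequential probing. All proofs are in the appendix.

### 1.1. Related Work

BDL descends from budgeted learning of classifiers (Lizotte et al., 2003) and takes its loss from Tong & Koller (2001). Guha & Munagala (2007) give approximation algorithms for budgeted learning with independent arms, where the goal is to select one arm.

With complete instances, the sample complexity of a network with known structure is governed by its number of parameters (Dasgupta, 1997; Canonne et al., 2016; Bhattacharyya et al., 2020). Dasarathy et al. (2016) and Ben-David & Sabato (2021) choose which variables to observe, with the aim of learning the structure. Berrett (2024) and Zhao (2026) study efficient estimation of a single functional from incomplete rows, with observation patterns fixed in advance. Their formulas at a product distribution reflect a fact that also motivates our bound: an interaction is informed only by rows that contain all of its variables.

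The closest lower bounds come from distributed estimation. Tight communication bounds are known for product distributions and for unstructured distributions, which correspond to the empty and the complete graph (Braverman et al., 2016; Diakonikolas et al., 2017; Barnes et al., 2020; Acharya et al., 2020). We follow Barnes et al. (2020) and Barnes & Özgür (2021) in splitting the Fisher information of a transcript over instances and applying the van Trees inequality (Gill & Levit, 1995). Their bounds control the trace of the information matrix. For a general graph we need more, since information about a table must be charged to *every* variable of that table at once. Our tool for this is a new entropy inequality, Proposition 4. Its single-coordinate case is the entropic form of Chang's inequality (Impagliazzo et al., 2012).

## 2. The Budgeted Learning Model

We are given a directed acyclic graph on $V=\{1,\dots,d\}$, numbered in topological order. Variable $X_v$ takes $r_v\ge2$ values, and $\Omega_S$ is the set of joint values of $X_S$. Node $i$ has parents $U_i$ and *family* $F_i=U_i\cup\{i\}$. Its table has $q_i=|\Omega_{U_i}|$ rows, $N_i=q_ir_i$ entries and $K_i=q_i(r_i-1)$ free parameters. The tables $\theta$ define a distribution $p_\theta$, from which instances $X^1,X^2,\dots$ are drawn independently.

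A *probe* reveals one value $X^j_v$ at cost $c_v>0$. We write $c(S)=\sum_{v\in S}c_v$ and $\rho=\max_vc_v/\min_vc_v$. A *sequential policy* chooses each probe after seeing the earlier answers. It may randomize and may return to old instances, but it spends at most $B$. An *allocation* fixes all its probes in advance.

The learner finally outputs a distribution $\hat p$, which need not respect the graph. The minimax risk is
$$R_{\rm seq}(B)=\inf_{\text{policy},\,\hat p}\ \sup_\theta\ \mathbb E\,\mathrm{KL}(p_\theta\|\hat p),$$
and $R_{\rm alloc}(B)$ is the same quantity for allocations. Section 4 replaces the supremum by an average over a given prior.

## 3. Worst-Case Parameters

### 3.1. Staircase Allocation Algorithm, SA

Given a vector $m\ge0$, the *staircase* $m$ probes each variable $v$ on the first $\lfloor m_v\rfloor$ instances. Family $i$ is then seen in full $\lfloor\underline m_i\rfloor$ times, where $\underline m_i=\min_{v\in F_i}m_v$.

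**Definition 1.** The *budget complexity* of a network with costs $c$ is
$$\Phi=\min_{m>0}\Big(\sum_v c_vm_v\Big)\Big(\sum_i\frac{K_i}{\underline m_i}\Big).\tag{1}$$

Let $\psi(S)=\sum_{i:F_i\not\subseteq S}K_i$ count the parameters of the tables that $S$ does not cover. For $t>0$, let $S_t$ minimize $t^2c(S)+\psi(S)$.

**Proposition 1.** *The sets $S_t$ shrink as $t$ grows, the vector $m^*_v=\sup\{t:v\in S_t\}$ attains (1), and*
$$2\sqrt\Phi=\int_0^\infty\min_{S\subseteq V}\Big\{c(S)+\frac{\psi(S)}{t^2}\Big\}\,dt .$$
*All the sets $S_t$ are found in polynomial time by one parametric minimum cut computation.*

> **SA**(structure, costs $c$, budget $B$)
> 1. Compute $m^*$ and rescale it to a vector $m$ with $\sum_vc_vm_v=B$.
> 2. Buy the staircase $m$.
> 3. Estimate each table by add-one smoothing, using the instances on which its whole family was probed.

**Proposition 2.** *For every $\theta$ and every $B>0$, SA has expected KL error at most $\Phi/B$.*

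To illustrate, take the sprinkler network, with arcs $C\to S$, $C\to R$, $S\to W$ and $R\to W$. Let $C$ cost 15 and the other variables cost 1. Then $S_t$ passes from $V$ to $\{S,R,W\}$ at $t^2=1/3$, and to $\emptyset$ at $t^2=4/3$. So SA buys the root on only half of its instances, and $\Phi=147$.

Round-robin corresponds to constant $m$. By Proposition 1, it attains (1) exactly when no set of variables covers more parameters per unit cost than $V$ does. This holds for the complete binary network with unit costs, where $\Phi=d(2^d-1)$. It can also fail badly. For a complete network on $2\log_2d$ of the nodes, with the other nodes isolated, $\Phi=\Theta(d^2\log d)$, whereas constant $m$ gives $\Theta(d^3)$.

### 3.2. Sequential Policies

SA never adapts, and it discards every partly observed family. Our main result is that this loses only a constant factor.

**Theorem 3.** *There is a universal constant $\gamma>0$ such that, for every structure, all alphabet sizes, all costs and every $B\ge\rho\Phi$,*
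$$\gamma\,\frac\Phi B\ \le\ R_{\rm seq}(B)\ \le\ R_{\rm alloc}(B)\ \le\ \frac\Phi B .$$
*In the same range, the minimax total variation error is $\Theta(\sqrt{\Phi/B})$, again with universal constants. Moreover,*
$$\liminf_{B\to\infty}B\,R_{\rm seq}(B)\ge\Phi/4 .$$

So for $\varepsilon<\gamma/\rho$, the least budget that achieves KL error $\varepsilon$ lies between $\gamma\Phi/\varepsilon$ and $\Phi/\varepsilon$. There is no restriction on in-degree, out-degree or treewidth. For uniform costs, the condition $B\ge\rho\Phi$ says only that the error bound $\Phi/B$ is at most 1.

The proof assigns to any policy an effective number of probes $Y_v$ of each variable, which includes what the policy infers about $X_v$ indirectly. Table $i$ then has error at least of order $K_i/\min_{v\in F_i}Y_v$, apart from what the prior reveals. The main task is to show that $\sum_vc_vY_v=O(B)$. For this we use the following inequality.

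Let $\lambda$ denote the uniform distribution and $|\cdot|$ the Euclidean norm. Let $\Pi_vf$ be $f$ minus its average over coordinate $v$. We regard a marginal $Q_Z$ as a vector indexed by $\Omega_Z$.

**Proposition 4.** *Let $Q$ be any distribution on $\Omega_W$, let $\kappa=\mathrm{KL}(Q\|\lambda)$, and put $w_v=\max\{1,\ln r_v-1\}$. Then*
$$\sum_{v\in W}w_v\max_{Z:\,v\in Z\subseteq W}|\Pi_vQ_Z|^2\le\kappa,\tag{2}$$
*and every $Z\subseteq W$ satisfies*
$$\Big(\sum_{v\in Z}w_v\Big)|Q_Z|^2\le1+2\kappa.\tag{3}$$

In (2), each variable may choose its own set $Z$, and these sets may be large and overlap arbitrarily. This is what makes the constant in Theorem 3 independent of the graph.

### 3.3. Arbitrary Questions

Suppose now that the learner may ask any yes/no question about one instance at a time, and may ask $B$ questions in all. This covers blackboard protocols in which each machine holds one instance and $B$ bits are written in total. Call the minimax risk $R_{\rm bits}(B)$. Reading $X_v$ takes $\lceil\log_2r_v\rceil$ questions, and no encoding of the instances does substantially better.

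**Theorem 5.** *Let $\Phi$ be computed with $c_v=\lceil\log_2r_v\rceil$. For every network and every $B\ge\Phi$,*
$$\gamma\,\Phi/B\le R_{\rm bits}(B)\le\Phi/B,$$
*and the minimax total variation error is $\Theta(\sqrt{\Phi/B})$.*

### 3.4. Very Unequal Costs

The threshold in Theorem 3 has to depend on the costs. Very cheap children can reveal almost everything about their dependence on an expensive parent, much as unlabeled data can identify a mixture (Castelli & Cover, 1995).

**Proposition 6.** *For every $C>0$ there are a naive Bayes network, costs, and a budget $B\ge C\Phi$ with $R_{\rm alloc}(B)\le\Phi/(CB)$.*

## 4. Beta Priors

We now adopt the Bayesian view of Li et al. The tables are drawn from a known prior, the learner reports tables $\hat\theta$, and its risk is $J=\mathbb E\,\mathrm{KL}(p_\theta\|p_{\hat\theta})$. We let the learner choose the estimator, so our lower bounds also cover the posterior mean that they use. Let $J_{\rm seq}(B)$ and $J_{\rm alloc}(B)$ be the optimal risks.

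**Assumption A.** The variables are binary, all costs are 1, and each node has at most $k$ parents. The parameters $\theta_{iu}=p_\theta(X_i=1\mid X_{U_i}=u)$ have independent $\mathrm{Beta}(\alpha_{iu},\beta_{iu})$ priors with positive integer hyperparameters, such that:

(i) the effective sample size $s_i=\alpha_{iu}+\beta_{iu}$ is the same for all rows of table $i$;

(ii) $\mathbb E(2\theta_{iu}-1)^2\le b$ for all $i,u$, where $b\le1/2$.

A $\mathrm{Beta}(a,a)$ row has $\mathbb E(2\theta-1)^2=1/(2a+1)$. Hence the assumption covers uniform priors and all BDeu priors with integer hyperparameters.

### 4.1. Approximating the Optimal Sequential Policy

Adding the prior counts to the staircase gives a convex program, which can be solved in polynomial time to any fixed relative accuracy:
$$\Psi(B)=\min\Big\{\sum_i\frac{q_i}{q_is_i+\underline m_i}\ :\ m\ge0,\ \sum_vm_v\le B\Big\}.\tag{4}$$

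**Theorem 7.** *Under Assumption A, for every budget $B\ge0$,*
$$2^{-16-30kb}\,\Psi(B)\ \le\ J_{\rm seq}(B)\ \le\ J_{\rm alloc}(B)\ \le\ 2\Psi(B).$$
*The upper bound is attained by the staircase that solves (4). The lower bound also holds for arbitrary yes/no questions.*

This is a constant-factor approximation for networks of any size and bounded in-degree. It is also one for unbounded in-degree when the priors are symmetric and $s_i\ge k$ for all $i$. The algorithm uses only conjugate updates, so it never forms the mixture posteriors that incomplete data produce.

### 4.2. When Sequential Policies Win

When $kb$ is large, some parent configurations can be far rarer than others. A sequential policy can read the parents first and then buy the children selectively.

**Proposition 8.** *For every $k\ge1$ and $b\in(0,1/2]$, there is a network satisfying Assumption A and a budget $B$ with $J_{\rm alloc}(B)\ge\frac1{13}e^{kb/8}J_{\rm seq}(B)$.*

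Thus, under Assumption A, the largest possible advantage of sequential probing is bounded exactly when $kb$ is bounded. Otherwise it grows as $e^{\Theta(kb)}$.

## 5. Conclusions

A single efficiently computable number, $\Phi$, determines the budget needed to learn a belief network accurately. A staircase fixed in advance attains that budget up to a constant, both against sequential probing and against arbitrary questions. For the Beta priors of Section 4, the product $kb$ determines how much sequential probing can gain.

We have not optimized the finite-budget constants. Two questions remain open. One is the minimax risk for budgets below $\rho\Phi$, where Proposition 6 shows that a different answer is needed. The other is whether an efficient sequential policy can come within a constant factor of the Bayes optimum when $kb$ is large.

## Appendix: Proofs

We use Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$, and three other standard facts:
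$$\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f,\tag{5}$$
$$\mathrm{KL}(p_\theta\|p_{\hat\theta})=\sum_i\sum_{u\in\Omega_{U_i}}p_\theta(u)\,\mathrm{KL}(\theta_{i|u}\|\hat\theta_{i|u}),\tag{6}$$
$$\mathbb E\,\frac{p}{1+\mathrm{Bin}(n,p)}\le\frac1{n+1}.\tag{7}$$
Here $\theta_{i|u}$ is row $u$ of table $i$.

### A. Propositions 1 and 2

*Proof of Proposition 1.* The function $\psi$ is submodular. Let $t<t'$. Compare $S_t$ with $S_t\cup S_{t'}$ at $t$, and $S_{t'}$ with $S_t\cap S_{t'}$ at $t'$. Adding the two inequalities gives $(t'^2-t^2)\,c(S_{t'}\setminus S_t)\le0$, so $S_{t'}\subseteq S_t$. Also $S_t=V$ for small $t$ and $S_t=\emptyset$ for large $t$.

For any $m>0$, put $L_t=\{v:m_v>t\}$. Then
$$\sum_vc_vm_v+\sum_i\frac{K_i}{\underline m_i}=\int_0^\infty\Big(c(L_t)+\frac{\psi(L_t)}{t^2}\Big)dt .$$
The vector $m^*$ minimizes the integrand for almost every $t$. Minimizing the left side over rescalings of $m$ gives twice the square root of the product in (1). This proves the formula and the optimality of $m^*$.

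Finally, join a source to each family $i$ with capacity $K_i$, each family to its members with infinite capacity, and each variable $v$ to a sink with capacity $t^2c_v$. The cheapest cut whose source side contains exactly the variables $S$ has value $t^2c(S)+\psi(S)$. Only the sink capacities vary, and they increase linearly in $t^2$. For such networks, Gallo et al. (1989) find all breakpoints and their minimum cuts in polynomial time. ∎

*Proof of Proposition 2.* This is the usual analysis of add-one smoothing. Suppose a row $(\theta_x)$ on $r$ values is observed $n$ times, with counts $n_x$. By $\mathrm{KL}\le\chi^2$ and (7), its expected KL error is at most
$$\sum_x\theta_x^2\,\mathbb E\frac{n+r}{n_x+1}-1\le\frac{r-1}{n+1}.$$
For row $u$ of table $i$, we have $n\sim\mathrm{Bin}(\lfloor\underline m_i\rfloor,p_\theta(u))$. By (6) and (7), the table contributes at most $K_i/(\lfloor\underline m_i\rfloor+1)\le K_i/\underline m_i$. These terms sum to $\Phi/B$. ∎

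### B. Proposition 4

We first show that every distribution $p$ on $r=r_v$ points satisfies
$$w_v|p-\lambda|^2\le\mathrm{KL}(p\|\lambda).\tag{8}$$
The entries of $p-\lambda$ sum to zero, so $|p-\lambda|^2\le\frac12\|p-\lambda\|_1^2\le\mathrm{KL}(p\|\lambda)$. Next, let $\phi(t)=t\ln t-t+1$. The ratio
$$\frac{\phi(t)}{(t-1)^2}=\int_0^1\frac{1-s}{1+s(t-1)}\,ds$$
decreases in $t$. For $t\le r$ it is therefore at least $\phi(r)/r^2\ge(\ln r-1)/r$. Hence $\mathrm{KL}(p\|\lambda)=\frac1r\sum_x\phi(rp_x)\ge(\ln r-1)|p-\lambda|^2$, which proves (8).

Now fix $v\in Z$. For $z\in\Omega_{Z\setminus v}$, let $D(z)\in\mathbb R^{r_v}$ be the vector $(\Pi_vQ_Z)(z,\cdot)$. Order $W$ uniformly at random. Let $P_v$ be the set of predecessors of $v$, and let $A=P_v\cap Z$. For $y\in\Omega_A$, put
$$D_A(y)=\sum_{z:z_A=y}D(z)=Q_A(y)\big(Q(X_v=\cdot\mid X_A=y)-\lambda\big).$$
Let $\chi(y,y')$ be $1$ if $y=y'$, be $-1$ if they differ in exactly one coordinate, and be $0$ otherwise.

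If $z$ and $z'$ differ in $n\ge1$ coordinates, then the number of those coordinates that precede $v$ is uniform on $\{0,\dots,n\}$. It equals 0 and 1 with the same probability, so
$$\mathbb E\,\chi(z_A,z'_A)=\mathbf 1\{z=z'\}.$$
Using this identity, then $|\chi|\le1$, then Jensen's inequality, we get
$$\begin{aligned}|\Pi_vQ_Z|^2=\sum_z|D(z)|^2&=\mathbb E\sum_{y,y'}\chi(y,y')\,D_A(y)\cdot D_A(y')\\&\le\mathbb E\Big(\sum_y|D_A(y)|\Big)^2\\&\le\mathbb E\sum_yQ_A(y)\,\big|Q(X_v=\cdot\mid X_A=y)-\lambda\big|^2 .\end{aligned}$$
By (8), and because conditioning reduces entropy,
$$w_v|\Pi_vQ_Z|^2\le\mathbb E\big[\ln r_v-H(X_v\mid X_A)\big]\le\mathbb E\big[\ln r_v-H(X_v\mid X_{P_v})\big].$$
The last expression does not depend on $Z$, and by the chain rule its sum over $v$ is $\kappa$. This proves (2).

For (3), take two independent draws from $Q_Z$. Let $p_0=|Q_Z|^2$ be the probability that they agree, and $p_v$ the probability that they differ exactly at $v$. Pythagoras gives $p_0=|\Pi_vQ_Z|^2+(p_0+p_v)/r_v$. Multiply by $w_v$ and sum over $v\in Z$. Using (2), $r_v\ge2$, $w_v/r_v\le\frac12$ and $\sum_vp_v\le1$, we obtain
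$$p_0\sum_{v\in Z}w_v\le\kappa+\frac{p_0}2\sum_{v\in Z}w_v+\frac12 .\qquad∎$$

### C. Theorems 3 and 5

The upper bounds follow from Proposition 2 and Pinsker's inequality. Each lower bound will hold on average over a prior that does not depend on the policy. We may therefore condition on the learner's random seed and take the policy to be a finite deterministic tree.

**Step 1: transcripts.** The event that the policy produces a given transcript $T$ has the form $\bigcap_j\{X^j\in\mathcal A_j\}$. Put $Q_j=p_\theta(\cdot\mid\mathcal A_j)$.

Let $f$ have mean zero under $p_\theta$. For each $j$, the conditional mean of $f(X^j)$ given the answers so far is a martingale started at 0. Only one of these martingales moves at each step, so they are orthogonal. Hence
$$\mathbb E_\theta\Big(\sum_j\mathbb E_{Q_j}f\Big)^2=\mathbb E_\theta\sum_j(\mathbb E_{Q_j}f)^2.\tag{9}$$
Also $\mathrm{KL}(Q_j\|p_\theta)=-\ln p_\theta(\mathcal A_j)$. So for $B$ yes/no questions,
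$$\mathbb E_\theta\sum_j\mathrm{KL}(Q_j\|p_\theta)=H_\theta(T)\le B\ln2.\tag{10}$$

**Step 2: information in one instance.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\lambda)$. Let $\mathcal H_i$ be the space of functions $h$ of $x_{F_i}$ with $\Pi_ih=h$. For $v\in F_i$, let $\mathcal H_{iv}=\{h\in\mathcal H_i:\Pi_vh=h\}$. Its dimension $K_{iv}$ is $K_i$ if $v=i$ and $K_i(1-1/r_v)$ otherwise. Thus $K_{iv}\ge K_i/2\ge N_i/4$.

Let $a_i>0$ satisfy $\eta:=\sum_ia_i^2\le1/4$, and take $g_i\in\mathcal H_i$ with $\|g_i\|_\infty\le a_i$. The tables $(1+g_i)/r_i$ define the distribution $p_g=\lambda L_g$, where $L_g=\prod_i(1+g_i)$. Its score in a direction $h\in\mathcal H_i$ is $h/(1+g_i)$. For a distribution $Q$ on $\Omega_V$, define
$$y_{iv}(Q)=\frac1{K_{iv}}\sum_h\Big(\mathbb E_Q\frac h{1+g_i}\Big)^2,\qquad y_v(Q)=\max_{i:\,v\in F_i}y_{iv}(Q),$$
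where $h$ ranges over an orthonormal basis of $\mathcal H_{iv}$. Scores have mean zero, so $y_v(p_g)=0$.

The space $\mathcal H_{iv}$ is invariant under relabeling the values of each variable. Hence $\sum_hh(x)^2=K_{iv}$ for all $x$, and Jensen's inequality gives
$$y_v(Q)\le(1-\sqrt\eta)^{-2}.\tag{11}$$

Now let $Q$ be supported on $\{X_S=x_S\}$, where $S$ may be empty. Put $W=V\setminus S$ and $\kappa=\mathrm{KL}(Q_W\|\lambda)$. Fix $i$, and let $Z=F_i\cap W$ and $\nu=Q_{F_i}/(1+g_i)$. Since $a_i\le1/2$, we have $|\nu-Q_{F_i}|\le2a_i|Q_Z|$. The vectors $h/\sqrt{N_i}$ are orthonormal in the Euclidean norm and lie in the range of $\Pi_v$. For $v\in Z$, Bessel's inequality therefore gives
$$y_{iv}(Q)\le\frac{N_i}{K_{iv}}|\Pi_v\nu|^2\le8|\Pi_vQ_Z|^2+32a_i^2|Q_Z|^2 .$$
Apply (2) to the first term. For the second, bound the maximum over $i$ by a sum and apply (3). This gives
$$\sum_{v\in W}w_vy_v(Q)\le8\kappa+32\eta(1+2\kappa)\le24\kappa+32\eta.\tag{12}$$

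To bound $\kappa$, let $P'=\lambda\prod_{i\in W}(1+g_i)$ on $\Omega_W$, with $x_S$ substituted. Summing out variables in reverse topological order shows that $P'$ is a distribution and that
$$\mathbb E_\lambda(P'/\lambda)^2\le\prod_i(1+a_i^2)\le e^\eta .$$
By (5) with $f=\ln(P'/\lambda)$,
$$\kappa=\mathrm{KL}(Q_W\|P')+\mathbb E_Q\ln(P'/\lambda)\le2\,\mathrm{KL}(Q_W\|P')+\eta.\tag{13}$$

**Step 3: effective numbers of probes.** Fix any prior supported on such $g$, and put $Y_v=\mathbb E\sum_jy_v(Q_j)$. Let $I(h)$ be the Fisher information of the transcript in direction $h$, averaged over the prior. The transcript's score is $\sum_j\mathbb E_{Q_j}[h/(1+g_i)]$. So (9) gives, for every orthonormal system in $\mathcal H_{iv}$,
$$\sum_hI(h)\le K_{iv}Y_v.\tag{14}$$
We claim that
$$\sum_vc_vY_v\le\Lambda B,\qquad\Lambda=\begin{cases}(1-\sqrt\eta)^{-2}+128\rho\eta&\text{for probes},\\192&\text{for yes/no questions}.\end{cases}\tag{15}$$

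*Probes.* An instance that has been probed has $Q=p_g(\cdot\mid x_S)$ with $S\ne\emptyset$. Then $Q_W\propto P'e^f$, where $f=\sum_{i\in S}\ln(1+g_i)$. The values of $f$ lie in an interval of length at most $3\sum_{i\in S}a_i\le3\sqrt{|S|\eta}$. Writing $\mathrm{Var}_t$ for the variance under the distribution proportional to $P'e^{tf}$, we have
$$\mathrm{KL}(Q_W\|P')=\int_0^1t\,\mathrm{Var}_t(f)\,dt\le\tfrac98|S|\eta .$$
By (13), $\kappa\le4|S|\eta$. By (12), $\sum_{v\notin S}y_v(Q)\le128|S|\eta$. Using (11) for $v\in S$, we get $\sum_vc_vy_v(Q)\le\Lambda c(S)$. Summing over instances proves (15).

*Questions.* Take $S=\emptyset$, so that $P'=p_g$. By (12) and (13),
$$\sum_vw_vy_v(Q)\le48\,\mathrm{KL}(Q\|p_g)+56\eta .$$
At most $B$ instances are asked about, and the others contribute zero. So (10) gives $\sum_vw_vY_v\le(48\ln2+14)B\le48B$. Since $\lceil\log_2r_v\rceil\le4w_v$, (15) follows.

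**Step 4: a hard prior.** Assume for now that $\Phi/B\le1/4$. Let $m$ be the vector used by SA, and set $a_i^2=K_i/\underline m_i$. Then $\eta=\Phi/B$. In the probe model $\rho\eta\le1$, so $\Lambda\le192$ in both models.

Choose $\lfloor r_i/2\rfloor$ disjoint pairs $(x,x')$ of values of $X_i$. For each pair and each row $u$, form the function
$$\sqrt{N_i/2}\,\big(\mathbf 1_{(u,x)}-\mathbf 1_{(u,x')}\big).$$
These functions are orthonormal and have disjoint supports. Let $\mathcal G_i\subseteq\mathcal H_i$ be their span. For every $v\in F_i$,
$$\dim(\mathcal G_i\cap\mathcal H_{iv})\ge\tfrac12q_i\lfloor r_i/2\rfloor\ge N_i/6 .$$

Draw all coefficients of all $g_i\in\mathcal G_i$ independently. Those of $g_i$ have density proportional to $(1-t^2/\tau_i^2)^2$ on $[-\tau_i,\tau_i]$, where $\tau_i=a_i\sqrt{2/N_i}$. Then $\|g_i\|_\infty\le a_i$. The prior has Fisher information $10/\tau_i^2=5N_i/a_i^2$ in every unit direction $h\in\mathcal G_i$.

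The van Trees inequality (Gill & Levit, 1995) applies to a smooth prior density that vanishes on the boundary of its support. It says that the mean squared error of any estimator of a coordinate is at least the reciprocal of the sum of the data's and the prior's Fisher information in that direction. Here it reads
$$\mathbb E\langle\hat g_i-g_i,h\rangle^2\ge\frac1{I(h)+5N_i/a_i^2}.$$
Sum this over an orthonormal basis of $\mathcal G_i\cap\mathcal H_{iv}$, of size $n\ge N_i/6$. By convexity, (14) and $K_{iv}\le K_i\le N_i$,
$$\mathbb E\|\hat g_i-g_i\|^2\ge\frac{n^2}{N_iY_v+5nN_i/a_i^2}\ge\frac{N_i}{36Y_v+30N_i/a_i^2}\ge\frac{K_i}{36(Y_v+m_v)} .$$
This holds for every $v\in F_i$. Applying (1) to the vector $Y+m$, and then (15), gives
$$\mathbb E\sum_i\|\hat g_i-g_i\|^2\ge\frac{\Phi}{36(\Lambda+1)B}\ge\frac\eta{7000}.\tag{16}$$

**Step 5: from parameters to distributions.** Given $\hat p$, let $\hat g$ minimize $\mathrm{TV}(p_{\hat g},\hat p)$ over the support of the prior. Then $\mathbb E_\lambda|L_g-L_{\hat g}|\le4\,\mathrm{TV}(p_g,\hat p)$.

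Under $\lambda$, the $g_i$ are martingale differences. So are the terms on the right of
$$L_g-1-\sum_ig_i=\sum_i\Big(\prod_{l<i}(1+g_l)-1\Big)g_i .$$
This remainder therefore has squared norm at most $\eta(e^\eta-1)\le2\eta^2$. The same holds for $\hat g$.

Let $M=\sum_i(g_i-\hat g_i)$, so that $\|M\|^2=\sum_i\|g_i-\hat g_i\|^2$. Azuma's inequality gives $\lambda(|M|>t)\le2e^{-t^2/(8\eta)}$, and hence $\mathbb E_\lambda M^4\le256\eta^2$. By Hölder's inequality, $\mathbb E_\lambda|M|\ge\|M\|^3/(16\eta)$. Combining these bounds with (16) and Jensen's inequality,
$$4\,\mathbb E\,\mathrm{TV}(p_g,\hat p)\ge\frac{(\eta/7000)^{3/2}}{16\eta}-3\eta .$$
The right side is at least a universal multiple of $\sqrt\eta$ when $\eta\le\eta_0$, for a universal $\eta_0\in(0,1/4]$.

If $\eta_0<\Phi/B\le1$, give the learner the larger budget $\Phi/\eta_0$. This changes only the constant. So the total variation bound holds throughout the stated ranges, and the KL bound follows from the inequalities of Pinsker and Jensen.

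**Step 6: the constant 1/4.** Fix the network and costs. Expand each $g_i$ in an orthonormal basis of all of $\mathcal H_i$. Give every coefficient the density of Step 4, with one small width $\tau$ that does not depend on $B$. Then $\eta=O(\tau^2)$, so in the probe model $\Lambda\to1$ as $\tau\to0$.

The van Trees inequality on $\mathcal H_{iv}$, with (14), gives $\mathbb E\|\hat g_i-g_i\|^2\ge K_{iv}/(Y_v+10/\tau^2)$. As $K_{iv}\ge K_i/2$, (1) and (15) yield
$$\mathbb E\sum_i\|\hat g_i-g_i\|^2\ge\frac{\Phi}{2\,(\Lambda B+10\,c(V)/\tau^2)}.\tag{17}$$

The Bayes estimator under KL loss is $\lambda\bar L$, where $\bar L=\mathbb E[L_g\mid T]$. Below, $o(1)$ refers to $\tau\to0$ and is uniform in the budget and the policy. Both $L_g$ and $\bar L$ are $1+o(1)$ everywhere, so
$$\mathrm{KL}(p_g\|\lambda\bar L)\ge(\tfrac12-o(1))\|L_g-\bar L\|^2 .$$
The derivative at 0 of the polynomial map $g\mapsto L_g$ is an isometry. Hence $\|L_g-L_{g'}\|^2\ge(1-o(1))\sum_i\|g_i-g'_i\|^2$ on the support of the prior. Applying this to two independent posterior draws gives
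$$\mathbb E\|L_g-\bar L\|^2\ge(1-o(1))\,\mathbb E\sum_i\big\|g_i-\mathbb E[g_i\mid T]\big\|^2 .$$
Now use (17), let $B\to\infty$, and then let $\tau\to0$. ∎

### D. Proposition 6

Take a binary root $X_0$ of cost $\rho$, with $D$ binary children of cost 1. Every family contains the root, so $\rho(2D+1)\le\Phi\le(\rho+D)(2D+1)$. Let $n=D^2$ and $B=2\rho n$. For large $\rho$ we then have $D/2\le B/\Phi\le D$. It suffices to achieve risk $O(\log D/D^2)$ for each large $D$, once $\rho$ is large enough.

Buy $n$ complete instances, and spend the rest on instances with all the children but no root. The number of these incomplete instances tends to infinity with $\rho$.

*Covering the networks with a given marginal.* Fix a joint law $\mu$ of the children, and consider the networks with this marginal. Write $\pi=p(X_0=1)$,
$$\Delta_l=p(X_l=1\mid X_0=1)-p(X_l=1\mid X_0=0),\qquad\sigma_l=\mathrm{Cov}(X_0,X_l)=\pi(1-\pi)\Delta_l .$$
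For $l\ne j$, the product $\sigma_l\Delta_j=\mathrm{Cov}(X_l,X_j)$ is determined by $\mu$.

Take two such networks in which the same $j$ maximizes $|\Delta_j|$, and whose values of $\pi$ and $\Delta_j$ differ by at most $\xi$. Say $|\Delta_j|\ge|\Delta'_j|$. For $l\ne j$,
$$(\sigma_l-\sigma'_l)\Delta_j=\sigma'_l(\Delta'_j-\Delta_j),\qquad|\sigma'_l|\le|\Delta_j| .$$
So $|\sigma_l-\sigma'_l|\le\xi$; if $\Delta_j=0$, both covariances vanish. All pair marginals $(X_0,X_l)$ thus agree to within $O(\xi)$, and the joint distributions are within $O(D\xi)$ in total variation.

Hence these networks have a total variation cover of radius $\tau=D^{-4}$ and size $D^{O(1)}$. Mix each member of the cover with $\lambda$, giving $\lambda$ weight $\tau$. The inequality
$$\mathrm{KL}(P\|P')\le\mathrm{TV}(P,P')\big(1+\ln\max_x P(x)/P'(x)\big)$$
shows that the resulting list is a KL cover of radius $2\tau(1+\ln(2^{D+1}/\tau))$. This is less than $1/n$ for large $D$.

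*Choosing a list.* By continuity and compactness of the parameter space, the same list is a $1/n$-cover for all networks whose marginal lies in some open neighborhood of $\mu$. Finitely many such neighborhoods cover the possible marginals, and this cover has a positive Lebesgue number. So the incomplete instances select a valid list with probability tending to 1 as $\rho\to\infty$, uniformly in $\theta$.

Given any list of size $\ell$, the progressive mixture estimator on $n$ samples has expected KL error at most that of the best member plus $(\ln\ell)/n$ (Yang & Barron, 1999). Apply it to the complete instances. For a valid list, the error is $O(\log D/n)$. For any of our lists, it is at most $\ln(2^{D+1}/\tau)$, since the estimate is a mixture of members. Letting $\rho\to\infty$ completes the proof. ∎

### E. Theorem 7 and Proposition 8

*Upper bound.* Update each row from the instances on which its family is complete, and report the mean $\bar\theta$ of the resulting Beta distribution. Given $n$ observations, the expected KL error of the row is at most
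$$\mathbb E\frac{(\theta-\bar\theta)^2}{\bar\theta(1-\bar\theta)}=\frac1{s_i+n+1}.\tag{18}$$
The pair $(n,p_\theta(u))$ is independent of $\theta_{iu}$. By (6) and (7), table $i$ therefore contributes at most
$$\min\Big\{\frac1{s_i},\frac{q_i}{\lfloor\underline m_i\rfloor+1}\Big\}\le\frac{2q_i}{q_is_i+\underline m_i}.$$

*Lower bound.* A binary probe is a yes/no question, so we treat questions. Here $p_\theta$ may be far from uniform, and Step 3 below takes the place of Proposition 4.

**Step 1: properties of the prior.** Put $\sigma_{iu}=\mathbb E\,\theta_{iu}(1-\theta_{iu})$. Assumption A gives $\frac18\le\sigma_{iu}\le\frac14$ and $\alpha_{iu},\beta_{iu}\ge s_i/7$. Also $1-b\le4\sigma_{iu}\le s_i/(s_i+1)$, so $s_i\ge1/(2b)$.

Set $\delta=2^{-7-28kb}$. A $\mathrm{Beta}(\alpha,\beta)$ variable with $s=\alpha+\beta$ falls below $\delta$ with probability at most $\binom{s-1}{\alpha}\delta^\alpha$. Hence
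$$\Pr(\theta_{iu}\notin[\delta,1-\delta])\le(2\delta^{1/7})^{s_i}\le4^{-k}.$$
Let $G_i$ be the indicator that all entries in the tables of the *parents* of $i$ lie in $[\delta,1-\delta]$. Then $\mathbb EG_i\ge1-k2^{-k}\ge\frac12$.

Generate two instances in topological order, drawing each table when its node is reached. Given the past, they agree at the next node with probability at most $(1+b)/2$, by Cauchy–Schwarz. Therefore $\mathbb E\sum_{u\in\Omega_{U_i}}p_\theta(u)^2\le(1+b)^k/q_i$. Hölder's inequality now gives
$$\Big(\mathbb E\,G_i\sum_u\sqrt{p_\theta(u)}\Big)^2\ge\frac{(\mathbb EG_i)^3}{\mathbb E\sum_up_\theta(u)^2}\ge\frac{q_i}{8(1+b)^k}.\tag{19}$$

**Step 2: the error in one table.** We use a weighted van Trees argument, as in Gill & Levit (1995). Let
$$\xi_{iu}=\theta_{iu}(1-\theta_{iu})\frac{\partial\ln\Pr_\theta(T)}{\partial\theta_{iu}}=\sum_j\mathbb E_{Q_j}\big[\mathbf 1\{X_{U_i}=u\}(X_i-\theta_{iu})\big].$$
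Fix all other parameters and integrate by parts against the Beta density of $\theta_{iu}$. This gives
$$\mathbb E\big[(\hat\theta_{iu}-\theta_{iu})(\xi_{iu}+\alpha_{iu}-s_i\theta_{iu})\ \big|\ \text{other parameters}\big]=\sigma_{iu}.$$
Multiply by $G_i\sqrt{p_\theta(u)}$, which does not depend on $\theta_{iu}$. Then sum over $u$, take expectations and apply Cauchy–Schwarz. Since $\mathbb E[\xi_{iu}\mid\theta]=0$ and $\mathbb E(\alpha_{iu}-s_i\theta_{iu})^2=s_i\sigma_{iu}\le s_i$, we obtain
$$\frac1{64}\Big(\mathbb E\,G_i\sum_u\sqrt{p_\theta(u)}\Big)^2\le(\bar z_i+q_is_i)\ \mathbb E\sum_up_\theta(u)(\hat\theta_{iu}-\theta_{iu})^2,$$
where $\bar z_i=\mathbb E\,G_i\sum_u\xi_{iu}^2$. By (6), (19) and Pinsker's inequality,
$$J\ge\frac1{256(1+b)^k}\sum_i\frac{q_i}{q_is_i+\bar z_i}.\tag{20}$$
By (9), $\bar z_i=\mathbb E\sum_jz_i(Q_j)$, where
$$z_i(Q)=G_i\sum_uQ(u)^2\big(Q(X_i=1\mid u)-\theta_{iu}\big)^2 .$$

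**Step 3: charging information to the whole family.** We claim that, for every $\theta$ and $Q$,
$$\sum_v\max_{i:\,v\in F_i}z_i(Q)\le\frac2\delta\,\mathrm{KL}(Q\|p_\theta).\tag{21}$$
Write $\mathrm{KL}(Q\|p_\theta)=\sum_ve_v$ by the chain rule. Here $e_v$ is the expected divergence between $Q(X_v=\cdot\mid X_1,\dots,X_{v-1})$ and the corresponding row of table $v$. Put
$$\mu_i=\max_{u\in\Omega_{U_i}}Q(u),\qquad\zeta_i=\sum_uQ(u)\big(Q(X_i=1\mid u)-\theta_{iu}\big)^2 .$$
Then $z_i\le G_i\mu_i\zeta_i$. Convexity and Pinsker's inequality give $\zeta_i\le\min\{1,e_i\}$.

Suppose $G_i=1$. Let $u^*$ attain $\mu_i$, and let $W\subseteq U_i$. Form $Q'$ from $Q$ by replacing the conditional law of each $v\in W$, given its predecessors, by table $v$. Then $\mathrm{KL}(Q\|Q')=\sum_{v\in W}e_v$.

The event $\{X_W=u^*_W\}$ has probability at least $\mu_i$ under $Q$, and at most $(1-\delta)^{|W|}\le e^{-\delta|W|}$ under $Q'$. Apply (5) with $f$ equal to $\delta|W|$ times its indicator. This gives
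$$\delta|W|\mu_i\le\sum_{v\in W}e_v+\ln2 .$$
Choosing $W=\{v\in U_i:e_v<\delta\mu_i\}$, we find $\sum_{v\in U_i}(\delta\mu_i-e_v)_+\le1$.

For each parent $v$ of $i$ we have $\delta z_i\le e_v+G_i\zeta_i(\delta\mu_i-e_v)_+$, and also $\delta z_i\le e_i$. Therefore
$$\delta\sum_v\max_{i:\,v\in F_i}z_i\le\sum_ve_v+\sum_i\zeta_i\le2\,\mathrm{KL}(Q\|p_\theta),$$
which is (21).

**Step 4: conclusion.** Put $m_v=\max_{i:v\in F_i}\bar z_i$, so that $\bar z_i\le\underline m_i$. By (21) and (10), $\sum_vm_v\le2B/\delta$. The sum in (20) is therefore at least $\Psi(2B/\delta)$. Rescaling $m$ in (4) shows that $\Psi(2B/\delta)\ge\frac\delta2\Psi(B)$. Hence
$$J\ge\frac{\delta\,\Psi(B)}{512(1+b)^k}\ge2^{-16-30kb}\,\Psi(B).\qquad∎$$

*Proof of Proposition 8.* Take $k$ roots and $D$ leaves, and make every root a parent of every leaf. Put $q=2^k$. Choose a rational $\omega>0$ with $b/2\le\omega^2<b$. Give each root a Beta prior with integer hyperparameters and mean $(1+\omega)/2$, concentrated enough to satisfy Assumption A. Give each leaf row the prior $\mathrm{Beta}(a,a)$, for an integer $a\ge1/b$. Let $\bar p_u=\mathbb E\,p_\theta(u)$ and $\Gamma=\sum_u\sqrt{\bar p_u}$. Then
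$$\Gamma^2=\big(1+\sqrt{1-\omega^2}\big)^k\le q\,e^{-kb/8}.$$

Our sequential policy uses square-root quotas, in the manner of Neyman (1934). It probes the roots of $\lfloor B/(2k)\rfloor$ instances. For each $u$, it then probes all leaves on $\lfloor B\sqrt{\bar p_u}/(2D\Gamma)\rfloor$ of the instances whose roots equal $u$, or on all of them if there are fewer. It spends at most $B$. Using (18), (7) and $1/\min(x,y)\le1/x+1/y$, we get
$$J_{\rm seq}(B)\le\frac{2k(k+Dq)+2D^2\Gamma^2}{B}\le\frac{3D^2\Gamma^2}B$$
for all $B>0$, once $D$ is large enough.

Now take any allocation, and suppose it probes leaf $i$ on $n_i$ instances. Reveal all root values and root parameters to the learner for free. Row $u$ of leaf $i$ is observed $n\sim\mathrm{Bin}(n_i,p_\theta(u))$ times. Given $n$, its expected posterior variance is $\sigma_{iu}/(2a+n)$. Since $\sigma_{iu}\ge1/8$ and $\sum_in_i\le B$, the inequalities of Pinsker and Jensen give
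$$J_{\rm alloc}(B)\ge\frac D4\sum_u\mathbb E\frac{p_\theta(u)}{2a+p_\theta(u)B/D}=(1-o(1))\frac{D^2q}{4B}\qquad(B\to\infty).$$
For large $B$, the ratio of the two risks is thus at least $q/(13\Gamma^2)\ge e^{kb/8}/13$. ∎
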